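# Constraining to Neutralize

Claude

*Autonomous unpublished manuscript*

### With Gaussian states and quadratic loss, removing reputational stakes costs at most one dimension of information

**Abstract.** A careerist distorts his decisions because they reveal his type. We show that a principal can remove this motive by restricting his choices. Let the state be multidimensional and Gaussian, and let her loss be quadratic. For any known distribution of noncongruent preferences, there is a finite menu on which sincere choice reveals nothing about congruence. On this menu an informed congruent agent loses at most the variance of one dimension of the state, up to an arbitrarily small error. This bound is sharp. If noncongruent preferences are state independent, such menus support equilibria with costly information acquisition at every office rent. If, in addition, information is cheap enough and retention may be random, we find the exact large-rent limit of the principal's best equilibrium payoff against the least favorable distribution. No institution improves on this limit without transfers, outside information, or concealment of the policy.

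## 1 Introduction

Officials are appointed for what they can find out, but they are judged by what they are seen to do. When some policies are associated with bad motives, a well-meaning official avoids them and has less reason to learn whether they are right (Morris 2001; Ely and Välimäki 2003; Maskin and Tirole 2004). The familiar remedies are to shield him from dismissal or to hide his decisions (Prat 2005; Fox 2007).

Liu (2021) offers a third remedy, which is to restrict the menu. In his main model there are three policies, one noncongruent type and a moderate office rent. Removing the status quo moves the stigma to moderate reform, and this can make information worth acquiring. Some policy still carries a stigma, however, and a sufficiently ambitious official will avoid it. Can constraints work when office is very valuable and bad motives take many forms? Could a more elaborate institution do better?

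**Our approach.** We keep Liu's game and let policy have several dimensions, as a budget or a reform package does. Noncongruent agents have diverse, privately known preferences. We look for a *neutral* menu, on which congruent and noncongruent agents choose each policy equally often. No choice from such a menu affects the agent's reputation.

Take a Gaussian state and quadratic loss. Let $T$ be the total variance of the state, $\lambda_1$ its largest variance in any direction, and $\pi$ the probability that the agent is congruent. There are three results. The last two take noncongruent preferences to be state independent.

1. Neutral menus always exist, and an informed congruent agent's loss on them can be held to $\lambda_1+\varepsilon$. No constant below $\lambda_1$ works for all preference distributions (Theorem 1).
2. Neutral menus motivate information acquisition at every office rent. With cheap enough information, a large rent and random retention, the principal gains at least $\pi^2(T-\lambda_1)-\varepsilon$ over deciding alone (Theorem 2).
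3. As the rent grows, this is the best guarantee available from any institution that uses no transfers or outside information and leaves the policy observable. The comparison covers mediation, lotteries and secret constraints (Theorem 3 and Corollary 1).

To see why dimension matters, offer two opposite reforms $x$ and $-x$ in a plane. An informed congruent agent picks each half of the time. Suppose that 70 percent of noncongruent agents prefer $x$. Rotating the pair through half a turn exchanges the reforms and brings this share to 30 percent. Somewhere along the way it is one half, and there neither reform is suspect. We show that this balancing can be carried out for an arbitrarily fine menu, all at once, at a total cost of one dimension.

These are existence results. The menu depends on the distribution of preferences and may be very large. As in Liu (2021), other equilibria may coexist with the informative one.

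The closest economic idea comes from multidimensional cheap talk, where information flows in directions along which the sender is unbiased (Battaglini 2002; Lipnowski and Ravid 2026). Chakraborty and Harbaugh (2010) use the Borsuk–Ulam theorem to make a sender indifferent, spending one dimension on each of his possible preferences. Neutrality needs only aggregate balance, so one dimension covers an entire population. Szalay (2005) removes compromise options to motivate learning, and we use his effect in Theorem 2. Jackson and Sonnenschein (2007), Frankel (2014) and Kleiner (2022) study multiple decisions without career concerns. Strack and Yang (2024) study signals that are independent of a protected characteristic, whereas our signal must be the agent's own optimal choice.

The geometric method is due to Gromov (2003); see also Memarian (2011) and Akopyan and Karasev (2018). For a single known noncongruent preference, Theorem 1 is essentially a mean-square form of the Gaussian waist theorem. Soberón (2012) and Karasev, Hubard and Aronov (2014) balance several measures across convex cells, but do not control the location of the options that generate those cells. We balance the agents' actual choices while keeping the options close to the state.

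## 2 Model

A principal (she) chooses a set $D\subseteq\mathbb R^d$ of permissible policies, where $d\ge2$. An agent (he) privately learns his type and may secretly pay $k>0$ to observe the state $\omega\in\mathbb R^d$. He then chooses $x\in D$. The principal sees only $x$ and decides whether to retain him. She cannot commit to this decision.

The agent is *congruent* with probability $\pi\in(0,1)$, independently of $\omega$. In that case he shares the principal's policy payoff $-|x-\omega|^2$. Otherwise he is *noncongruent*, with policy payoff $v(x,\theta)$, where $\theta\sim G$ is private. We call $(G,v)$ the *population*, and the principal knows it. Retention is worth $R>0$ to every agent. The principal earns $B>0$ if the next officeholder is congruent, and a replacement is congruent with probability $\pi$.

**Assumption 1.** $\omega\sim N(0,\Sigma)$, where $\Sigma$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d>0$.

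The zero mean and the diagonal form are choices of coordinates. Write $T=\sum_j\lambda_j$ and $T_-=T-\lambda_1$.

**Assumption 2.** The parameter $\theta$ is independent of $\omega$. The payoff $v$ is continuous in $x$ and measurable in $\theta$, and $-K(\theta)(1+|x|^2)\le v(x,\theta)\le0$ for some integrable $K$.

One example is $v=-|x-\theta|^2$, with any square-integrable distribution of ideal points. Liu's conservative corresponds to the *status quo population*, in which $v=-|x-b|^2$ for a fixed policy $b$.

We will compare delegation sets with general *institutions*. An institution is a committed, possibly random device that exchanges finitely many private messages with the agent and then produces a policy $x$ and a public signal $z$. It makes no transfers and observes nothing about the state or the agent except his messages. The agent may pay $k$ at any stage. The principal sees $(x,z)$ before deciding on retention. A delegation set is a special case.

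An equilibrium is *informative* if the congruent type acquires information with probability one. The principal's *gain* $W$ is her expected payoff minus $-T+\pi B$, which is what she gets by imposing $x=0$. Appendix A gives the solution concept, and Appendix B contains the proofs.

## 3 Analysis

Fix an equilibrium. Let $\nu_c,\nu_n$ be the policy distributions of the two types, and let $E_c,E_n$ denote expectations conditional on type. Let $\alpha$ be the probability that the congruent type acquires information. Let $\tau$ be his retention probability minus that of the noncongruent type. Put
$$\gamma=E_c\langle x,\omega\rangle,\qquad Q=\pi E_c|x|^2+(1-\pi)E_n|x|^2 .$$

**Lemma 1.** *In any equilibrium of any institution with $Q<\infty$,*
$$W=2\pi\gamma-Q+\pi(1-\pi)B\tau,\qquad 2\gamma\ge\alpha k,\qquad \tau\ge\Delta:=\sup_H\,[\nu_c(H)-\nu_n(H)].$$

The last inequality is the source of the difficulty. Any difference between the types' behavior produces a difference in retention, and a large rent magnifies it.

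### 3.1 Baseline: full delegation

Extra dimensions do not solve the problem by themselves.

**Proposition 1.** *Take the status quo population and $D=\mathbb R^d$. In every informative equilibrium satisfying the refinement of Appendix A, the congruent type almost surely chooses a policy with $|x-b|\ge\sqrt R$. The gain in these equilibria tends to $-\infty$ as $R\to\infty$.*

An uninformed agent cannot improve on the policy $x=0$. An informed one moves far from the status quo to establish his credentials. With a large rent, neither makes better policy than the principal would make alone.

### 3.2 Constrained delegation

#### 3.2.1 Eliminating the stigma

A *group* is a distribution of private parameters together with a payoff that is continuous in the policy and measurable in the parameter. The noncongruent population is a group. So is the informed congruent type, whose parameter is $\omega$.

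A finite set $D$ is *neutral* for several groups if, when every member chooses a payoff-maximizing policy in $D$ and ties are suitably broken, all groups generate the same full-support distribution on $D$.

**Theorem 1.** *Let $1\le m<d$ and $\varepsilon>0$. Consider the informed congruent type and any $m$ other groups. There is a finite set $D$, neutral for all of them, such that*
$$E\min_{x\in D}|x-\omega|^2\le\lambda_1+\dots+\lambda_m+\varepsilon .$$
*For some choice of the $m$ groups, every neutral set has loss at least $\lambda_1+\dots+\lambda_m$.*

Our game is the case $m=1$. The noncongruent population may mix conservatives, radicals and captives of every special interest. It still costs at most one dimension, because the principal asks only one question about the agent. If careers depend on which of $m+1$ camps he belongs to, the cost is at most $m$ dimensions. The theorem does not use Assumption 2, so the other groups may also respond to the state.

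#### 3.2.2 Restoring the incentive to learn

The principal needs more than neutrality. The agent must be willing to pay $k$. Moreover, any bold policy that a congruent agent uses well is used just as often by an uninformed noncongruent agent. To state what she can achieve, define for $t\ge0$
$$\Psi(t)=\begin{cases}\pi^2t,&k\le2\pi t,\\ \pi k-k^2/(4t),&2\pi t<k<4\pi t,\\ 0,&k\ge4\pi t.\end{cases}$$
For $t>0$, this is the positive part of $\max_{\gamma\ge k/2}(2\pi\gamma-\gamma^2/t)$. Also let
$$T_\circ=\frac{T_-^3}{T_-^2+2\sum_j\lambda_j^2},\qquad\text{which satisfies}\qquad T_\circ>\max\{0,\;T-3\lambda_1\}.$$

**Theorem 2.** *In each case below, for every population, there is a finite delegation set with an informative equilibrium in which every permitted policy is used and leaves the posterior at $\pi$.*

*(i) Let $0<t<T_\circ$ and $k<4\pi t$. For every $R$, there is such an equilibrium in which the agent is always retained and $W\ge\Psi(t)$.*

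*(ii) Let $k<\pi T_-$ and $\varepsilon>0$. There is $\bar R$, independent of the population, such that for every $R\ge\bar R$ there is such an equilibrium, with random retention, in which $W\ge\pi^2T_--\varepsilon$.*

In part (i), all permitted policies are equally far from the prior mean. The principal mandates the size of the reform and lets the agent choose among a balanced list of directions. An uninformed agent has no safe option, and an informed one has no reason to pander. Since the posterior never moves, this behavior remains an equilibrium for any career reward that depends only on the posterior.

In part (ii), neutrality leaves the principal indifferent about retention, so any retention rule is credible. She retains with probability
$$\rho(x)=1-\frac{1-\pi}{\pi R}\,|x|^2. \tag{1}$$
This rule charges the congruent type for the harm done by the noncongruent agents who choose the same policy.

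### 3.3 Choosing among institutions

#### 3.3.1 Constrained delegation versus general institutions

Let $W^D(R)$ be the supremum of the gain over finite delegation sets and equilibria that use every permitted policy. Let $W^I(R)$ be the supremum over all institutions and all their equilibria. Then $0\le W^D\le W^I$.

**Theorem 3.** *Let $k>0$.*

*(i) For every population, $\limsup_{R\to\infty}W^I(R)\le\Psi(T)$.*

*(ii) For the status quo population with $b=(-M,0,\dots,0)$,*
$$\limsup_{M\to\infty}\ \limsup_{R\to\infty}\ W^I(R)\le\Psi(T_-).$$

With a large rent, any institution worth using is nearly neutral, since otherwise noncongruent agents would imitate congruent ones. When they care intensely about one issue, the policy on that issue must also become nearly unrelated to the state. Combining the two theorems gives an exact value.

**Corollary 1.** *Suppose $k<\pi T_-$. With infima taken over all populations,*
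$$\lim_{R\to\infty}\inf W^D(R)=\lim_{R\to\infty}\inf W^I(R)=\pi^2(T-\lambda_1).$$
*For each population, $\limsup_{R\to\infty}[W^I(R)-W^D(R)]\le\pi^2\lambda_1$.*

With fifty equally uncertain issues, for example, a plain list of permitted policies secures in the limit at least 98 percent of the gain from the best institution, whatever the population.

The proof of Theorem 3 also applies when $d=1$, and there the guarantee is zero. So with a single issue no institution withstands every population at large rents, while with two or more issues constrained delegation does.

#### 3.3.2 Constrained delegation versus unaccountable agents

The principal could instead make tenure independent of the policy, as in Maskin and Tirole (2004). We allow her to constrain such an agent too.

**Proposition 2.** *For some population, no delegation set yields a gain above $\Psi(T)$ from an unaccountable agent.*

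Under the conditions of Corollary 1, abolishing accountability therefore raises the limiting guarantee by at most $\pi^2\lambda_1$. This is a comparison of worst cases. Independence can be worth more for a particular population: if $b=0$ and $k<T$, an unaccountable agent with full discretion yields $\pi T$.

## 4 Conclusion

Constraints determine which policies look suspicious. With several policy dimensions, they can ensure that none does. In the Gaussian–quadratic model this costs a congruent agent at most one dimension of his information, however varied the motives of the other agents. When information is cheap enough and office is very valuable, such menus approach the best guarantee available from any institution in our class. Whether comparable menus can be computed efficiently, and when their informative equilibrium can be made unique, remain open.

## References

Akopyan, A. and R. Karasev (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

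Battaglini, M. (2002). Multiple referrals and multidimensional cheap talk. *Econometrica* 70.

Brascamp, H. and E. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22.

Chakraborty, A. and R. Harbaugh (2010). Persuasion by cheap talk. *American Economic Review* 100.

Cho, I.-K. and D. Kreps (1987). Signaling games and stable equilibria. *Quarterly Journal of Economics* 102.

Ely, J. and J. Välimäki (2003). Bad reputation. *Quarterly Journal of Economics* 118.

Fox, J. (2007). Government transparency and policymaking. *Public Choice* 131.

Frankel, A. (2014). Aligned delegation. *American Economic Review* 104.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis* 13.

Jackson, M. and H. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. *Econometrica* 75.

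Karasev, R., A. Hubard and B. Aronov (2014). Convex equipartitions: the spicy chicken theorem. *Geometriae Dedicata* 170.

Kleiner, A. (2022). Optimal delegation in a multidimensional world. arXiv:2208.11835.

Lipnowski, E. and D. Ravid (2026). Communicating about endogenous issues. arXiv:2609.00380.

Liu, L. (2021). Constraining to motivate. arXiv:2111.00522.

Lovász, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.

Maskin, E. and J. Tirole (2004). The politician and the judge. *American Economic Review* 94.

Memarian, Y. (2011). On Gromov's waist of the sphere theorem. *Journal of Topology and Analysis* 3.

Morris, S. (2001). Political correctness. *Journal of Political Economy* 109.

Prat, A. (2005). The wrong kind of transparency. *American Economic Review* 95.

Soberón, P. (2012). Balanced convex partitions of measures in $\mathbb R^d$. *Mathematika* 58.

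Strack, P. and K. H. Yang (2024). Privacy-preserving signals. *Econometrica* 92.

Szalay, D. (2005). The economics of clear advice and extreme options. *Review of Economic Studies* 72.

# Appendices

## A Solution concept and refinement

We use perfect Bayesian equilibrium with measurable, possibly mixed strategies. Given the retention rule $\rho$, the agent maximizes his expected policy payoff plus $R\rho$, net of information costs. The principal's posterior $\mu$ that he is congruent obeys Bayes' rule almost surely. She retains if $\mu>\pi$, replaces if $\mu<\pi$, and may randomize if $\mu=\pi$.

Only Proposition 1 uses a refinement. Let $U$ be the noncongruent type's equilibrium payoff. Following the intuitive criterion of Cho and Kreps (1987), we require $\mu=1$ after any policy with $R-|x-b|^2<U$. The equilibria we construct have no unused policies, so restrictions on off-path beliefs do not affect them. The upper bounds hold for all equilibria.

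## B Technical results and omitted proofs

**Proof of Lemma 1.** Any agent can run a strategy on a *fictitious state*, drawn independently from the prior, without paying $k$. Doing so preserves the distribution of $(x,z)$. A noncongruent agent therefore never acquires information, as in Liu (2021, Lemma 1), and $E_n\langle x,\omega\rangle=0$. The principal's policy payoff is thus $-T+2\pi\gamma-Q$.

For the congruent type, the same deviation saves $\alpha k$ and loses $2\gamma$. Hence $2\gamma\ge\alpha k$.

A retention rule $\rho$ gives the selection payoff
$$B\big[\pi E_c\rho+\pi\big(1-\pi E_c\rho-(1-\pi)E_n\rho\big)\big]=\pi B+\pi(1-\pi)B\,(E_c\rho-E_n\rho).$$
This yields the formula for $W$. The equilibrium rule maximizes this expression, and retaining exactly when $x\in H$ is feasible for every measurable $H$. So $\tau\ge\Delta$. ∎

### B.1 Results for Section 3.1

**Proof of Proposition 1.** The noncongruent type can choose $b$, so $U\ge0$. Policies with $|x-b|>\sqrt R$ are therefore never chosen by him, and they lead to retention. When $|\omega-b|>\sqrt R$, the congruent type's unique optimum is $x=\omega$. Thus $\nu_c\ne\nu_n$, and the set $\{\mu<\pi\}$ has positive $\nu_n$-probability. The noncongruent type is replaced there, so $U=0$. It follows that $R\rho(x)\le|x-b|^2$ for every $x$.

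Let $w=\omega-b\ne0$. A policy with $|x-b|<\sqrt R$ gives the congruent type at most
$$|x-b|^2-|x-\omega|^2=2\langle x-b,w\rangle-|w|^2<2\sqrt R\,|w|-|w|^2 .$$
He can approach the right side by choosing $b+rw/|w|$ with $r\downarrow\sqrt R$. So he chooses $|x-b|\ge\sqrt R$.

For $\sqrt R\ge|b|$, we get $q:=E_c|x|^2\ge(\sqrt R-|b|)^2$. Either $W=-\infty$, or Lemma 1 gives $W\le2\pi\sqrt{Tq}-\pi q+B$, which tends to $-\infty$. ∎

### B.2 Results for Section 3.2

We build a family of candidate menus. We show that *every* member is accurate (Lemma 2) and that *some* member is neutral (Lemmas 3 and 4). We use four standard facts.

- **(F1)** Linear images of log-concave distributions are log-concave (Prékopa's theorem).
- **(F2)** A log-concave density on $\mathbb R$ with standard deviation $\delta$ is bounded by $1/\delta$ (Lovász and Vempala 2007, Lemma 5.5).
- **(F3)** The distribution $N(0,\Sigma)$ conditioned on a nonempty open convex set has covariance at most $\Sigma$ in the semidefinite order $\preceq$ (Brascamp and Lieb 1976).
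- **(F4)** Consider a real vector bundle over a closed manifold, with rank equal to the manifold's dimension. If one smooth section has exactly one zero, and that zero is transversal, then every continuous section has a zero. This is the homotopy invariance of the mod 2 intersection number.

**The family.** Fix $1\le m<d$ and a positive integer $N$, and let $L=N\binom d{m+1}$. Choose sets $I_0,\dots,I_{L-1}$ so that each $(m+1)$-element subset of $\{1,\dots,d\}$ appears $N$ times.

Consider the binary tree of strings in $\{+,-\}$ of length at most $L$. Strings of length $L$ are *leaves*, and shorter strings are *nodes*. A parameter $u$ assigns a unit vector $u_s\in\mathbb S^m\subset\mathbb R^{m+1}$ to each node $s$. The parameters form the closed manifold $\mathcal U=(\mathbb S^m)^{2^L-1}$.

Given $u$, define cells recursively, starting with $C_\emptyset=\mathbb R^d$. For a node $s$ of length $l$, put $\xi_s=\langle u_s,\omega_{I_l}\rangle$. Let $\bar\xi_s$ be the median of $\xi_s$ conditional on $C_s$, and set
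$$C_{s\pm}=\{\omega\in C_s:\ \pm(\xi_s-\bar\xi_s)>0\}.$$
By induction, each cell at level $l$ is open and convex and has probability $2^{-l}$. Each median is unique, because the conditional density of $\xi_s$ is positive on an interval and zero elsewhere. For each leaf $i$, define
$$y_i(u)=E[\omega\mid C_i].$$

Each $y_i$ is continuous in $u$. Indeed, take a convergent sequence of parameters along which the indicator of $C_s$ converges almost surely. The conditional laws of $\xi_s$ then converge weakly, so their medians converge. Hyperplanes are null, so the indicators of $C_{s\pm}$ also converge almost surely. Induction and dominated convergence give the claim.

Also, $y_i(u)\ne0$. The first cut passes through the origin, so every leaf cell lies in an open half-space that excludes it.

Let $Y$ and $S$ be the conditional mean and covariance of $\omega$ given its leaf cell. Write $\lambda_j(S)$ for the $j$th largest eigenvalue of $S$. The next lemma is a variance form of Gromov's decomposition into thin convex cells.

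**Lemma 2.** *For every $u\in\mathcal U$, we have $S\preceq\Sigma$ and $E\sum_{j>m}\lambda_j(S)\le\eta:=16dT/N$. Consequently,*
$$E\min_i|y_i(u)-\omega|^2\le E|Y-\omega|^2\le\lambda_1+\dots+\lambda_m+\eta .$$

*Proof.* Let $Y_l$ and $S_l$ be the conditional mean and covariance given the cell at level $l$. For a positive semidefinite matrix $A$, let $\phi_I(A)$ be the smallest eigenvalue of its principal submatrix on $I$.

*Step 1: each cut moves the mean.* Condition on a cell $C_s$ at level $l$. By (F1), $\xi_s$ is log-concave. Its variance $\delta^2$ is at least $\phi_{I_l}(S_l)$. By (F2),
$$E\big[\,|\xi_s-\bar\xi_s|\ \big|\ C_s\big]\ge\int_0^{\delta/2}(1-2r/\delta)\,dr=\delta/4 .$$
The left side is exactly the distance between the mean of $\xi_s$ on $C_s$ and its mean on either child. Hence $|Y_{l+1}-Y_l|^2\ge\phi_{I_l}(S_l)/16$. Martingale increments are orthogonal, so
$$\sum_{l<L}E\,\phi_{I_l}(S_l)\le16\,E|Y|^2\le16T .$$

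*Step 2: later cuts preserve the bound.* By the law of total variance, the expectation of $S$ given the level-$l$ cell is at most $S_l$. The function $\phi_I$ is concave and monotone, so $E\phi_I(S)\le E\phi_I(S_l)$. Each $I$ appears $N$ times, and therefore
$$\sum_{|I|=m+1}E\,\phi_I(S)\le16T/N .$$

*Step 3: from submatrices to eigenvalues.* Let the columns of the $d\times(m+1)$ matrix $V$ be orthonormal eigenvectors for the $m+1$ largest eigenvalues of $S$. Then $S\succeq\lambda_{m+1}(S)VV^\top$. Let $V_I$ consist of the rows indexed by $I$. The eigenvalues of $V_IV_I^\top$ lie in $[0,1]$, so the smallest is at least their product $(\det V_I)^2$. By the Cauchy–Binet formula, $\sum_I(\det V_I)^2=1$. Thus $\sum_I\phi_I(S)\ge\lambda_{m+1}(S)$.

Steps 2 and 3 give $E\sum_{j>m}\lambda_j(S)\le\eta$. By (F3), $S\preceq\Sigma$, so $\lambda_j(S)\le\lambda_j$ for every $j$. Finally, $E|Y-\omega|^2=E\operatorname{tr}S$. ∎

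**Symmetry.** Let $\Gamma$ be the automorphism group of the rooted tree. For $g\in\Gamma$ and a node $s$, put $\chi_g(s)=1$ if $g(s+)=g(s)+$, and $\chi_g(s)=-1$ otherwise. These signs can be chosen freely and determine $g$, so $|\Gamma|=2^{2^L-1}$. The group acts on $\mathcal U$ by
$$(gu)_{g(s)}=\chi_g(s)\,u_s. \tag{2}$$
The action is free. If $g$ is not the identity, a shortest node with $\chi_g(s)=-1$ satisfies $g(s)=s$, and then $(gu)_s=-u_s$.

Reversing a normal vector only exchanges the two sides of a cut. Induction therefore gives $C_{g(s)}(gu)=C_s(u)$, and so
$$y_{g(i)}(gu)=y_i(u). \tag{3}$$

The next lemma is Gromov's Borsuk–Ulam argument. We include the proof for completeness.

**Lemma 3.** *For each leaf $i$, let $p_i:\mathcal U\to\mathbb R^m$ be continuous. Suppose that $\sum_ip_i=0$ and that $p_{g(i)}(gu)=p_i(u)$ for all $g,i,u$. Then all the $p_i$ vanish at some common $u$.*

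*Proof.* For a node $s$, let $q_s$ be the sum of the $p_i$ over the leaves below $s+$, minus the sum over the leaves below $s-$. Then $q_{g(s)}(gu)=\chi_g(s)q_s(u)$. Thus $q:\mathcal U\to(\mathbb R^m)^{2^L-1}$ is equivariant when $\Gamma$ acts on the target by formula (2). Since the action on $\mathcal U$ is free, such maps are the sections of a vector bundle over $\mathcal U/\Gamma$. Its rank equals the dimension of that manifold.

Consider the equivariant map that sends each $u_s$ to its first $m$ coordinates. It vanishes exactly when every $u_s$ is one of the two poles. These $2^{2^L-1}$ zeros are transversal and form a single orbit. By (F4), $q(u)=0$ for some $u$.

At this $u$, the sum of the $p_i$ below any node splits equally between its children. The sum at the root is zero, so every $p_i(u)$ is zero. ∎

**Lemma 4.** *Let $f$ be a continuous map from $\mathbb R^d\setminus\{0\}$ to a metric space of policies. For any $m+1$ groups, there are $u\in\mathcal U$ and a neutral set $D\subseteq\{f(y_i(u))\}_i$. Almost every member of each group attains the same maximal payoff on $D$ as on $\{f(y_i(u))\}_i$.*

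*Proof.* Denote the groups by $(G_j,v_j)$ for $j=0,\dots,m$. We first smooth their choices. For a positive integer $\beta$, let
$$\sigma^\beta_{ji}(\theta,u)=\frac{\exp\{\beta v_j(f(y_i(u)),\theta)\}}{\sum_{i'}\exp\{\beta v_j(f(y_{i'}(u)),\theta)\}},\qquad P^\beta_{ji}(u)=\int\sigma^\beta_{ji}(\theta,u)\,dG_j .$$
The shares $P^\beta_{ji}$ are continuous by dominated convergence. By (3), the functions $p_i=(P^\beta_{ji}-P^\beta_{0i})_{j=1}^m$ satisfy the hypotheses of Lemma 3. So at some $u^\beta$, all groups have the same shares.

Pass to a subsequence along which $u^\beta\to u$ and each $\sigma^\beta_{ji}(\cdot,u^\beta)$ converges weakly in $L^2(G_j)$ to some $\sigma_{ji}$. The limits are nonnegative and sum to one over $i$, and $\int\sigma_{ji}\,dG_j$ does not depend on $j$.

Consider the set of $\theta$ for which leaf $i$ is strictly worse than some other leaf at $u$. On this set, continuity gives $\sigma^\beta_{ji}(\theta,u^\beta)\to0$. Hence $\sigma_{ji}=0$ almost everywhere on it. The limits are therefore optimal choice rules that generate a common distribution. Merge leaves that carry the same policy, and delete policies that have probability zero. ∎

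**Proof of Theorem 1.** Choose $N$ so that $\eta\le\varepsilon$. Apply Lemma 4 with $f(y)=y$, and then Lemma 2.

For sharpness, let the payoff of group $j$ be a strictly decreasing function of $x_j$ alone, for $j=1,\dots,m$. Group $j$ uses every policy in a neutral set, so all those policies have the same $j$th coordinate. The congruent type's loss on that coordinate is then at least $\lambda_j$. ∎

**Proof of Theorem 2.** Take $m=1$. The stated bound on $T_\circ$ follows from $\sum_j\lambda_j^2\le\lambda_1(T_-+\lambda_1)$ and
$$(T_--2\lambda_1)(T_-^2+2\lambda_1T_-+2\lambda_1^2)=T_-^3-2\lambda_1^2T_--4\lambda_1^3<T_-^3 .$$

*Part (i).* We first bound $E|Y|$ uniformly in $u$. Let $h$ be the conditional expectation of $|\omega|^2$ given the leaf cell, so that $h=|Y|^2+\operatorname{tr}S$. Put $w=\max\{h-\lambda_1,0\}$ and $\zeta=\sum_{j>1}\lambda_j(S)$. Lemma 2 gives $\sqrt w\le|Y|+\sqrt\zeta$ and $E\zeta\le\eta$. By Jensen's inequality,
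$$Ew\ge T_-,\qquad Ew^2\le E(|\omega|^2-\lambda_1)^2=T_-^2+2\textstyle\sum_j\lambda_j^2 .$$
Hölder's inequality gives $(E\sqrt w)^2\ge(Ew)^3/Ew^2\ge T_\circ$. Thus $E|Y|\ge\sqrt{T_\circ}-\sqrt\eta$. Choose $N$ so that this exceeds $\sqrt t$.

Set $\gamma^*=\max\{\pi t,k/2\}$ and $r=\gamma^*/\sqrt t$. Apply Lemma 4 to the informed congruent type and the noncongruent population, with $f(y)=ry/|y|$. Let the principal always retain, and let the agents use the resulting choice rules. Every permitted policy has norm $r$, so the informed congruent type maximizes $\langle x,\omega\rangle$. Hence
$$\gamma\ge E\langle f(Y),\omega\rangle=rE|Y|>\gamma^* .$$

His payoff is $R-T-r^2$ if uninformed and $R-T-r^2+2\gamma-k$ if informed. He therefore strictly prefers to acquire information. Neutrality keeps the posterior at $\pi$, so retention is sequentially rational. By Lemma 1,
$$W=2\pi\gamma-r^2\ge2\pi\gamma^*-(\gamma^*)^2/t=\Psi(t).$$

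*Part (ii).* Choose $N$ so that $\eta\le\varepsilon$ and $\pi(T_--\eta)>k$. Put
$$\bar R=\pi(1-\pi)\max_{u,i}|y_i(u)|^2 .$$
This is finite by compactness and does not depend on the population.

Apply Lemma 4 with $f(y)=\pi y$, after subtracting $\frac{1-\pi}\pi|x|^2$ from the payoffs of both groups. For $R\ge\bar R$, rule (1) takes values in $[0,1]$ on the resulting set. Under this rule the two groups' choices are optimal and have the same distribution. The posterior is thus always $\pi$, and (1) is sequentially rational.

At $x=\pi y$, the congruent type's payoff before information costs is
$$R-|\pi y-\omega|^2-\pi(1-\pi)|y|^2=R-(1-\pi)|\omega|^2-\pi|y-\omega|^2 .$$
If he is uninformed, $E|y-\omega|^2\ge T$. If he is informed, he chooses the nearest $y_i(u)$, and Lemma 2 gives $E|y-\omega|^2\le\lambda_1+\eta$. Information is therefore worth at least $\pi(T_--\eta)>k$. Finally, $\nu_c=\nu_n$ and $\tau=0$, so
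$$W=\pi^2\big(2E_c\langle y,\omega\rangle-E_c|y|^2\big)=\pi^2\big(T-E_c|y-\omega|^2\big)\ge\pi^2T_--\varepsilon. \qquad∎$$

### B.3 Results for Section 3.3

**Proof of Theorem 3.** Since $\Psi\ge0$, it is enough to consider equilibria with $W\ge0$. Below, $C$ denotes constants that depend only on $(\pi,B,\Sigma)$.

*Step 1: screening vanishes.* We have $\pi\gamma\le\sqrt{\pi TQ}$, so Lemma 1 gives $Q\le2\sqrt{\pi TQ}+B$. Thus $Q$, $E_c|x|^2$ and $E_n|x|^2$ are all at most $C$.

The noncongruent type's average equilibrium payoff is at most $R\,E_n\rho$. By running the congruent strategy on a fictitious state, he obtains on average at least $R\,E_c\rho-(1+C)EK$. Hence
$$0\le\Delta\le\tau\le(1+C)\,EK/R. \tag{4}$$

*Step 2: a covariance bound.* Let $A$ be the event that the congruent type acquires information. This event is independent of $\omega$, and on its complement $x$ is independent of $\omega$.

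Let $\varphi\in[0,1]$ be the density of the common part $\nu_c\wedge\nu_n$ with respect to $\nu_c$. Then $E_c[1-\varphi(x)]=\Delta$ and $E_c[\varphi(x)|x|^2]\le Q$. For any set $J$ of coordinates, the Cauchy–Schwarz and Hölder inequalities give
$$\begin{aligned}E_c\langle x_J,\omega_J\rangle&\le E_c\big[\varphi(x)|x|\,|\omega_J|\mathbf 1_A\big]+E_c\big[(1-\varphi(x))|x|\,|\omega|\big]\\&\le\Big(\alpha Q\sum_{j\in J}\lambda_j\Big)^{1/2}+C\tau^{1/4}.\end{aligned} \tag{5}$$

*Step 3: passing to the limit.* Fix $t\ge0$, and consider a sequence of equilibria with $\tau\to0$ and $\gamma\le\sqrt{\alpha Qt}+o(1)$. We claim that $\limsup W\le\Psi(t)$.

Take any subsequence along which the bounded triple $(\alpha,\gamma,Q)$ converges. By Lemma 1, the limits satisfy $\alpha k/2\le\gamma\le\sqrt{\alpha Qt}$, and $W\to2\pi\gamma-Q$. If $\gamma=0$, this limit is at most $0$. Otherwise $\alpha,t>0$, and $\gamma'=\gamma/\alpha\ge k/2$ satisfies
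$$2\pi\gamma-Q\le\alpha\big(2\pi\gamma'-\gamma'^2/t\big)\le\Psi(t).$$
This proves the claim. Part (i) follows from (4) and (5), with $J=\{1,\dots,d\}$.

*Step 4: the contested issue.* Now let $v=-|x|^2-2Mx_1-M^2$. Define
$$a(\omega)=E_c[x\mid\omega],\qquad\psi(\omega)=E_c\big[R\rho-|x|^2\mid\omega\big].$$
Let $\omega'$ be an independent copy of $\omega$, and let primes denote values at $\omega'$.

A congruent agent in state $\omega$ who acts as if he had observed $\omega'$ receives $\psi'+2\langle a',\omega\rangle-|\omega|^2-\alpha k$. Optimality in both directions implies that, almost surely,
$$|\psi-\psi'|\le2|a-a'|\,(|\omega|+|\omega'|).$$
Since $E|a|^2\le C$, it follows that $E|\psi-\psi'|\le C$.

A noncongruent agent who imitates the congruent type in state $\omega$ receives $\ell(\omega)=\psi(\omega)-2Ma_1(\omega)-M^2$. This is at most his equilibrium payoff $U$. Moreover,
$$E[U-\ell]=-R\tau+E_c|x|^2-E_n|x|^2+2M(E_cx_1-E_nx_1)\le C+CM\sqrt\tau .$$
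Here we used $\int|x|\,d|\nu_c-\nu_n|\le C\sqrt\Delta$, which follows from Cauchy–Schwarz.

Because $U-\ell\ge0$, we have $E|\ell-\ell'|\le2E[U-\ell]$. Combining this with the bound on $\psi$ gives
$$E|a_1-a_1'|\le C(1/M+\sqrt\tau).$$
By Cauchy–Schwarz again,
$$\begin{aligned}E_c[x_1\omega_1]=E[(a_1-a_1')\omega_1]&\le\big(E|a_1-a_1'|\big)^{1/2}\big(E[|a_1-a_1'|\,\omega_1^2]\big)^{1/2}\\&\le C(1/M+\sqrt\tau)^{1/2}.\end{aligned} \tag{6}$$

Suppose part (ii) fails. By (4), there is then a sequence of equilibria with $M\to\infty$, $\tau\to0$ and $\liminf W>\Psi(T_-)$. Adding (6) to (5) with $J=\{2,\dots,d\}$ yields $\gamma\le\sqrt{\alpha QT_-}+o(1)$. This contradicts Step 3. ∎

**Proof of Corollary 1.** When $k<\pi T_-$, we have $\Psi(T_-)=\pi^2T_-$ and $\Psi(T)=\pi^2T$. Theorem 2(ii) gives the lower bound uniformly over populations. Theorem 3(ii) gives the matching upper bound on the infimum. Theorem 3(i) gives the last claim. ∎

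**Proof of Proposition 2.** Let $v=-1/(1+|x|^2)$. An unaccountable noncongruent agent chooses a permitted policy of greatest norm, so $Q\ge E_c|x|^2$. Hence $\gamma\le\sqrt{\alpha QT}$. The first two conclusions of Lemma 1 do not use optimality of retention, and here they hold with $\tau=0$. Step 3 above gives $W\le\Psi(T)$. ∎

## C Robustness

### C.1 General priors and payoffs

The exact constants rely on Gaussian states and quadratic loss. The conclusion that neutrality is cheap when there are many independent issues does not.

Let $\omega_1,\dots,\omega_d$ be i.i.d. on a compact metric space. Let each $x_j$ lie in a compact convex subset $X$ of a Euclidean space, such as a set of lotteries. Let the congruent payoff be $d^{-1}\sum_jv_0(x_j,\omega_j)$, with $v_0$ continuous.

**Proposition 3.** *For every $m\ge1$ and $\varepsilon>0$, there is $d_0$ with the following property. If $d\ge d_0$, then for the informed congruent type and any $m$ other groups, some neutral set gives him an expected payoff within $\varepsilon$ of his payoff under full discretion.*

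*Proof.* Write $\omega_j$ as a fixed measurable function of $Z_j$, where $Z\sim N(0,I_d)$. Take a measurable optimal policy as a function of $Z_j$, and convolve it with a narrow Gaussian kernel. The result is a Lipschitz map $F:\mathbb R\to X$. By almost everywhere and bounded convergence, the kernel can be chosen so that $F$ loses at most $\varepsilon/3$ on each issue.

By uniform continuity, there is $\delta>0$ such that moving the argument of $F$ by at most $\delta$ changes $v_0$ by at most $\varepsilon/3$. Neither $F$ nor $\delta$ depends on $d$.

For $d>m$, build the family for $Z$ with $\eta\le1$, and apply Lemma 4 with $f(y)=(F(y_1),\dots,F(y_d))$. Lemma 2 gives $E|Y-Z|^2\le m+1$. The expected fraction of issues with $|Y_j-Z_j|>\delta$ is therefore at most $(m+1)/(d\delta^2)$. So choosing $f(Y)$ loses at most
$$\frac{2\varepsilon}3+\frac{2\|v_0\|_\infty(m+1)}{d\delta^2},$$
which is below $\varepsilon$ for large $d$. The agent's optimal choice does at least as well. ∎

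### C.2 Partial information acquisition

With many issues, the agent might study only some of them. Return to the main model, and let him observe any set $J$ of coordinates at cost $k(J)\ge0$, where $k(\emptyset)=0$. With full discretion and no career concerns, the congruent type's policy payoff net of this cost would be
$$V^*=\max_J\Big[-\sum_{j\notin J}\lambda_j-k(J)\Big].$$

**Proposition 4.** *For every population, every $R$ and every $\varepsilon>0$, some finite delegation set has an equilibrium with the following properties. The posterior is always $\pi$, the agent is always retained, and the congruent type's policy payoff net of information costs is at least $V^*-\lambda_1-\varepsilon$.*

*Proof.* Let $J^*$ attain $V^*$. If $|J^*|\le1$, take $D=\{0\}$. Otherwise, build the family in the coordinate subspace $J^*$, with $m=1$ and $\eta\le\varepsilon$.

Let $V_J(u)$ be the congruent type's net payoff from observing $J$ and then choosing optimally among the $y_i(u)$. This function is continuous and $\Gamma$-invariant. Lemma 2 gives $V_{J^*}(u)\ge V^*-\lambda_1-\varepsilon$ for every $u$.

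Repeat the proof of Lemma 4 with one change. Let the congruent shares be the average, over $J$, of the smoothed shares of an agent who observes $J$, with weights proportional to $e^{\beta V_J(u)}$. Continuity and symmetry are preserved. Along a further subsequence the weights converge, and the limit puts weight only on maximizers of $V_J(u)$.

The limiting strategy is thus optimal and generates the same policy distribution as the noncongruent population. Deleting unused policies and always retaining gives the equilibrium. ∎

For example, let $\Sigma=I_d$ and $k(J)=\kappa|J|$ with $0<\kappa<1$. Any $J$ used in this equilibrium satisfies $(1-\kappa)(d-|J|)\le1+\varepsilon$. The number of issues left unstudied is therefore bounded independently of $d$, $R$ and the population.
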